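# Constant Modulus Recovery Meets Distributed Arrays: Near-Linear Packet Length from Spread Powers in Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how many symbols a receiver needs to decode $L$ colliding QAM users without pilots. The receiver has a fixed number of antenna arrays under i.i.d. Rayleigh fading. The received powers are unknown, at least the noise power, and confined to a polynomial range. With two arrays and powers that are spread in two dimensions, as under independent shadowing, we give a polynomial-time receiver that needs only $L\,\mathrm{polylog}\,L$ symbols and antennas. With high probability it decodes every packet exactly, up to a symmetry of the constellation. For an arbitrary power profile, it decodes a user from $\max\{L,B^2\}$ symbols, up to logarithmic factors in symbols and antennas, where $B$ is an explicit count of users with similar powers. We prove a matching $B^2$ lower bound for detecting a QPSK user among Gaussian interferers by low-degree statistics, even after arbitrary covariance-based preprocessing. In this restricted sense, a single array of $L\,\mathrm{polylog}\,L$ antennas needs $L^{2-o(1)}$ symbols for most users, whatever the powers.

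*Index Terms*—Blind signal recovery, constant modulus, grant-free access, distributed MIMO, sample complexity.

## I. INTRODUCTION

In grant-free access, many devices send short packets without scheduling. Blind recovery removes the need to assign pilots to these devices. It is only attractive, however, if it works on short packets. Orthogonal pilots separate $L$ users with $L$ symbols, so a blind receiver should need a packet length $K$ of about the same order.

Feres and Ding [1] pursued this goal by relating the constant modulus algorithm (CMA) [2] to Wirtinger Flow. Their analysis uses $K=O(L)$ samples but assumes that the demixer is already close to a solution. They initialize with eigenvectors of the sample covariance and leave provable initialization open.

General-purpose methods that need no starting point are much more expensive. The analytical CMA [3] needs about $L^2$ samples. Auddy and Yuan [4] showed that the quadratic rate is attainable for independent component analysis (ICA), and that it is essentially necessary for low-degree polynomial algorithms.

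Other works exploit the channel. Some assume that it is sparse [5]. Ngo and Larsson [6] and Müller, Cottatellucci and Vehkaperä [7] use power differences to separate users, or groups of users, by covariance eigenvectors. Ibrahim and Sidiropoulos [8] use two base stations to isolate the subspace of cell-edge users.

The closest quantitative result that we know concerns a different model. Bi et al. [9] separate $L$ Gaussian sources whose variances change across $e$ environments. They identify an inverse-square energy of the variance signatures as the governing quantity. For well-separated signatures, their sufficient sample size is $L^{(e+1)/(e-1)}$ at fixed $e$, and they reach $L\log L$ with about $\log L$ environments. Two arrays, together with the near-orthogonality of the packets, are analogous to $e=3$, where that guarantee is quadratic.

Our contributions, for the Rayleigh model of Section II, are as follows.

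1. With two arrays and powers spread in two dimensions, $L\,\mathrm{polylog}\,L$ symbols and antennas suffice to decode all users in polynomial time (Corollary 1). Up to logarithms, this makes the sample size of [1] a global guarantee that holds in noise.
2. For every power profile and every fixed number of arrays, we bound the packet length of each user by a crowding number (Theorem 1). No minimum separation between powers is needed.
3. The same number gives a lower bound for covariance-adapted low-degree tests, for a QPSK user among Gaussian interferers (Theorem 2). In that sense, no power allocation in the allowed range lets one array match two (Corollary 2).

We borrow several tools. The matrix pencil is modeled on Loring's spectral localizer [10]. Its analysis uses the resolvent method for local laws [12] and is guided by eigenvector localization in deformed Wigner matrices [11]. The second stage uses the cumulant operator of [13], projection with sample splitting as in [4], and Gaussian contraction as in [14]. The main new steps are Lemmas 2 and 6, which bound from both sides how finely second-order statistics locate a user.

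Section II gives the model and Section III the receiver. Section IV presents the two theorems, Section V their consequences, and Section VI concludes. The lemmas are proved in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{Im}A=(A-A^H)/2i$. Hermitian matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}AB$. We set
$$\lambda=\log L,\qquad \varepsilon=\lambda^{-3},$$
and take $L$ sufficiently large. The constants $c$, $C$ and those in $O(\cdot)$ depend only on the fixed parameters of the model. For matrices, $O(\cdot)$ refers to the spectral norm. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\lambda^2}$. Polynomially many such events hold together w.o.p.

## II. SYSTEM MODEL

### A. Received Signals

The receiver has $r$ arrays of $M$ antennas each. For $k=1,\dots,K$ it observes
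$$x_k=Hs_k+\sigma n_k,\qquad H=\begin{bmatrix}G_1P_1^{1/2}\\ \vdots\\ G_rP_r^{1/2}\end{bmatrix},\qquad P_a=\operatorname{diag}(p_{1a},\dots,p_{La}).\tag{1}$$
The entries of $G_a\in\mathbb C^{M\times L}$ and $n_k$ are $\mathcal{CN}(0,1)$. Each user either sends uniform symbols from a common unit-energy square $Q$-QAM constellation, or is a Gaussian interferer with $\mathcal{CN}(0,1)$ symbols. All these variables are independent.

Let $\mathcal Q$ be the set of QAM users, which may contain all users. Write $X=[x_1\cdots x_K]$ and $S=[s_1\cdots s_K]$. Row $j$ of $S$ is the *packet* of user $j$. For square QAM,
$$\mathbb E s^2=0,\qquad \gamma:=2-\mathbb E|s|^4\in(0.6,1],\qquad \mathbb Es^4=-\gamma .$$

Throughout, $r$, $Q$ and an exponent $\alpha>1$ are fixed, and
$$0\le\sigma\le1,\qquad 1\le p_{ja}\le L^\alpha,\qquad 2L\le K,M\le L^\alpha .\tag{2}$$
The powers are deterministic and unknown to the receiver. We put $N=\min\{K,M\}$.

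### B. Crowding Number

For users $j$ and $\ell$, let $u_a=\log(p_{ja}/p_{\ell a})$ and define
$$\delta_{j\ell}^2=Nu_1^2+M\sum_{a=2}^r(u_a-u_1)^2 .\tag{3}$$
The two weights reflect two resolutions. Measuring an overall power takes both antennas and symbols, whereas measuring a power ratio between arrays takes only antennas.

For $\tau>0$, the *crowding number* of user $\ell$ is
$$B_\ell(\tau)=\max\{b:\ \text{at least } b \text{ users } j \text{ have } \delta_{j\ell}^2\le\tau b\}.\tag{4}$$
User $\ell$ itself is counted, so $1\le B_\ell(\tau)\le L$. Equal powers give $B_\ell=L$.

## III. A LOCALIZED CONSTANT MODULUS RECEIVER

The receiver first confines each user to a small subspace and then applies a constant modulus (CM) criterion there. If $r=1$, it first discards antennas so that $M\le K$, which does not change (3).

Let $n=\lfloor K/6\rfloor$, $m=\min\{n,M\}$ and $W=\lfloor\sqrt K/\lambda^9\rfloor$. The packet is split into two halves, and three disjoint blocks of $n$ samples are taken from each. We describe the processing of one half.

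### A. Whitening

Let $X^{(1)}$ be the first block. Keep the singular values of $X^{(1)}/\sqrt{Mn}$ that exceed $1/10$. Their number is taken as $L$. If $U\Sigma V^H$ is the truncated decomposition, set
$$F=M^{-1/2}\Sigma^{-1}U^H .$$

### B. Candidate Subspaces

Let $X'$ be the first $m$ columns of $X^{(1)}$. Let $Y_a$ be the rows of $X'/\sqrt{Mm}$ that belong to array $a$. For complex $2^r\times2^r$ matrices $\Psi_0,\dots,\Psi_r$, form the pencil
$$\mathcal L(\Psi)=\sum_{a=1}^r\Psi_a\otimes Y_a^HY_a-\Psi_0\otimes I_m .\tag{5}$$
If it is invertible, let $\mathcal V$ be the span of the $W$ leading eigenvectors of $\operatorname{Im}(\mathcal L(\Psi)^{-1})$. Let $\pi$ extract the first $m$ coordinates of a vector, and put
$$\mathcal U(\Psi)=FX'\pi\mathcal V\subset\mathbb C^L .$$

The *candidates* are these subspaces, as the real and imaginary parts of the entries of $\Psi$ range over $L^{-2\alpha}\mathbb Z\cap[-L,L]$. If $L\le W$, the only candidate is $\mathbb C^L$. Every candidate has dimension at most $W$.

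### C. Constant Modulus Extraction

For a candidate with orthonormal basis $O$, let $z_k=O^HFx_k$. On a block with sample covariance $\hat R=\frac1n\sum_k z_kz_k^H$, define a self-adjoint operator on Hermitian matrices by
$$\hat{\mathcal T}(\Gamma)=\hat R\Gamma\hat R+\langle\hat R,\Gamma\rangle\hat R-\frac1n\sum_k(z_k^H\Gamma z_k)z_kz_k^H .\tag{6}$$
Blocks 2 and 3 give $\hat{\mathcal T}_2$ and $\hat{\mathcal T}_3$. At unit output power, the CM cost $\frac1n\sum_k(|v^Hz_k|^2-1)^2$ equals $1-\langle vv^H,\hat{\mathcal T}(vv^H)\rangle$. Step 3 below is therefore a CM test.

**Algorithm 1: Localized CM receiver**

*A) On each half, for every candidate:*

1. Let $\Pi$ be the spectral projector of $\hat{\mathcal T}_2$ for the eigenvalues that are at least $2\varepsilon$.
2. Draw $L^2$ independent standard Gaussian elements $\Gamma$ of the range of $\Pi$. For each, compute a unit eigenvector $v$ for the largest eigenvalue of $\hat{\mathcal T}_3(\Gamma)$.
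3. Accept the demixer $w=F^HOv$ if $\langle vv^H,\hat{\mathcal T}_2(vv^H)\rangle\ge\gamma-\lambda^{-2}$.

*B) Decisions:*

4. Rotate each accepted $w$ so that the mean of $(w^Hx_k)^4$ over the *other* half is negative real. Make hard decisions on that half.
5. For $w,w'$ from different halves, compute $w^HXX^Hw'/K$. If its modulus exceeds $1/2$, align the two decoded halves by the nearest power of $i$ and output the resulting packet. Remove duplicates up to powers of $i$.

## IV. THEORETICAL ANALYSIS

### A. Global Recovery Guarantee

**Theorem 1.** *Assume (1), (2) and $K\ge\lambda^{44}L$. Then w.o.p. every output of Algorithm 1 is the packet of a QAM user multiplied by a power of $i$, and the outputs include every QAM user $\ell$ with*
$$K\ge\lambda^{44}B_\ell(\lambda^{10})^2 .\tag{7}$$

The proof has three steps.

1. **Whitening.** The effective channel is nearly unitary (Lemma 1).
2. **Localization.** Some candidate nearly contains the channel of user $\ell$ (Lemma 2).
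3. **Extraction.** In dimension $W$ the cumulants can be estimated (Lemma 3), and they reveal the user (Lemma 4).

Lemmas 1–4 are stated under the assumptions of Theorem 1.

**Lemma 1** (Whitening). *W.o.p. exactly $L$ singular values are kept, $\|F\|\le10/\sqrt M$, and $A=FH$ satisfies $\|AA^H-I\|=\|A^HA-I\|\le\varepsilon$.*

*Proof.* See Appendix A. ∎

For a candidate with basis $O$, write $h_j=O^HAe_j$.

**Lemma 2** (Localization). *If user $\ell$ satisfies (7), then w.o.p. some candidate has $\|h_\ell\|^2\ge1-C\varepsilon$.*

*Proof.* See Appendix B. ∎

In the next two lemmas, we condition on $H$ and block 1, assume the conclusion of Lemma 1, and fix a candidate. Define the positive semidefinite operator
$$\mathcal T(\Gamma)=\gamma\sum_{j\in\mathcal Q}(h_j^H\Gamma h_j)\,h_jh_j^H .$$

**Lemma 3** (Concentration of the Cumulants). *Let $\hat{\mathcal T}$ be $\hat{\mathcal T}_2$ or $\hat{\mathcal T}_3$. W.o.p., $\|(\hat{\mathcal T}-\mathcal T)\Gamma\|_F\le\varepsilon\|\Gamma\|_F$ for all Hermitian $\Gamma$. For each fixed Hermitian $\Gamma$, w.o.p.*
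$$\|(\hat{\mathcal T}-\mathcal T)\Gamma\|\le C\lambda^{-5}W^{-1/2}\|\Gamma\|_F .$$

*Proof.* See Appendix C. ∎

We say that $w$ *extracts* user $j$ if $\|w^HH-e^{i\phi}e_j^T\|\le C/\lambda$ for some $\phi$.

**Lemma 4** (Extraction). *W.o.p. every accepted demixer extracts a QAM user. If $\ell\in\mathcal Q$ and $\|h_\ell\|^2\ge1-C\varepsilon$, then w.o.p. some accepted demixer extracts $\ell$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* Apply the lemmas to both halves and all candidates. Every accepted demixer extracts a QAM user, and every QAM user satisfying (7) is extracted on both halves.

Let $w$ extract $j$. Given $H$, it is independent of the other half. On that half, $w^Hx_k-e^{i\phi}S_{jk}$ is subgaussian with parameter $C/\lambda$, since $\|w\|\le10/\sqrt M$. For any fixed $\beta>0$, all these errors are therefore at most $\beta$ w.o.p.

The mean of $S_{jk}^4$ over a half is $-\gamma+o(1)$ w.o.p. After step 4, the phase $e^{i\phi}$ is thus within $C\beta$ of some $i^t$. For $\beta$ small in terms of $Q$, the decisions equal $i^tS_{jk}$.

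Finally, fact (F1) of Appendix A gives $SS^H/K=I+o(1)$ and bounds the norm of the noise matrix by $C(\sqrt M+\sqrt K)$. Hence $\|w^HX-i^te_j^TS\|\le C\beta\sqrt K$. The correlation in step 5 is then within $C\beta$ of $0$ for different users, and within $C\beta$ of $i^{t-t'}$ for the same user. So step 5 joins exactly the right halves, with the right rotation. ∎

### B. A Matching Lower Bound

Fix a user $\ell$, and let all other users be Gaussian. Write the packet of $\ell$ as $R\theta$, where $\theta$ is a unit row vector. The independent radius $R$ is distributed as the norm of a $\mathcal{CN}(0,I_K)$ vector. We compare two hypotheses.

- $\mathsf H_0$: $\theta$ is uniform on the sphere, so user $\ell$ is also Gaussian.
- $\mathsf H_1$: $\sqrt K\theta$ is a uniform QPSK word. Thus $\ell$ is a QPSK user whose powers are multiplied by $R^2/K$, which has mean $1$ and variance $1/K$.

A receiver that outputs the QAM packets and nothing else distinguishes these hypotheses.

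Call a real statistic $f(X)$ *covariance-adapted of degree $D$* if it is a polynomial of degree at most $D$ in the real and imaginary parts of the entries of $X$, with coefficients that are arbitrary measurable functions of $XX^H$. This enlarges the usual low-degree class [15]. Whitening and spectral filtering based on $XX^H$ cost no degree.

**Theorem 2.** *Assume (1) and (2). There is $c_0>0$, depending only on $r$, with the following property. Let $b=B_\ell(c_0)$, and let $D\ge1$ satisfy $KD\le c_0b^2$. Then every covariance-adapted $f$ of degree $D$ with $\mathbb E_0f^2<\infty$ satisfies*
$$(\mathbb E_1f-\mathbb E_0f)^2\le\frac{CK}{b^2}\operatorname{Var}_0f .\tag{8}$$

The distance $\delta_{j\ell}^2$ is homogeneous of degree one in $(K,M)$, so changing $\tau$ in (4) is the same as rescaling $K$ and $M$. Within (2), both theorems therefore place the transition at $K\approx B_\ell(1)^2$, up to polylogarithmic factors in $K$ and $M$.

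Theorem 2 is not a bound on all efficient algorithms. In particular, lattice methods beat low-degree bounds in related noiseless problems [16].

The proof first expands the difference between the hypotheses in spherical harmonics. It then shows that the data reveal little about each harmonic.

**Lemma 5** (Harmonic Expansion). *Let $\varphi_\nu$ be the real spherical harmonic of degree $\nu$ such that $\mathbb E_0[\varphi_\nu(\theta)h(\theta)]=\mathbb E_1h(\theta)$ for all harmonics $h$ of degree $\nu$. Then $\varphi_1=\varphi_2=\varphi_3=0$, and $\mathbb E_0\varphi_\nu^2\le(CK/\nu)^{\nu/4}$ for $1\le\nu\le K$. With $\varphi=\sum_{\nu=1}^D\varphi_\nu$ and $f$ as in Theorem 2,*
$$\mathbb E_1f-\mathbb E_0f=\mathbb E_0[f(X)\varphi(\theta)] .$$

*Proof.* See Appendix E. ∎

**Lemma 6** (Delocalization). *Under $\mathsf H_0$ and the assumptions of Theorem 2, there is a $\sigma$-field $\mathcal F$ such that $X$ is $\mathcal F$-measurable and the following holds. Two copies $\theta,\theta'$ that are conditionally i.i.d. given $\mathcal F$ have a unitarily invariant joint law, and $\mathbb E|\theta'\theta^H|^\nu\le(C\nu/b)^{\nu/2}$ for all $\nu\ge1$.*

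*Proof.* See Appendix F. ∎

*Proof of Theorem 2.* Note that $D\le b\le K$. Since $\mathbb E_0\varphi=0$, Lemma 5 and the Cauchy–Schwarz inequality give
$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0f\cdot\mathbb E_0\big(\mathbb E_0[\varphi\mid\mathcal F]\big)^2=\operatorname{Var}_0f\cdot\mathbb E[\varphi(\theta)\varphi(\theta')] .$$

The harmonics of bidegree $(p,q)$ form pairwise inequivalent irreducible representations of $U(K)$ [19, Ch. 12]. Let $\varphi_{pq}$ be the components of $\varphi$, and put $\rho=\theta'\theta^H$. By Schur orthogonality,
$$\mathbb E[\varphi(\theta)\varphi(\theta')]\le\sum_{p,q}\mathbb E_0|\varphi_{pq}|^2\;\mathbb E|Z_{pq}(\rho)| ,$$
where $Z_{pq}$ is the zonal function with $Z_{pq}(1)=1$.

The polynomial $(z_1+z_2)^p(\bar z_1-\bar z_2)^q$ is harmonic and equals $1$ at $e_1$. Its average over the stabilizer of $e_1$ is therefore $Z_{pq}$. This gives $|Z_{pq}(\rho)|\le\mathbb E_\xi(|\rho|+|\xi|)^{p+q}$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb C^{K-1}$.

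Since $\mathbb E|\xi|^\nu\le(C\nu/K)^{\nu/2}$, Lemmas 5 and 6 bound the sum by
$$\sum_{\nu=4}^D\Big(\frac{CK}{\nu}\Big)^{\nu/4}\Big(\frac{C\nu}b\Big)^{\nu/2}=\sum_{\nu=4}^D\Big(\frac{C'K\nu}{b^2}\Big)^{\nu/4}\le\frac{C'K}{b^2}\sum_{\nu\ge4}\nu\,2^{4-\nu},$$
provided that $C'c_0\le1/16$. ∎

### C. Computational Complexity

For fixed $r$ and $\alpha$ there are $L^{O(1)}$ candidates. Each needs $O(L^2)$ eigendecompositions of polynomial size, so Algorithm 1 runs in polynomial time in exact arithmetic. The exponent is large because of the grid. We have optimized neither this exponent nor the powers of $\lambda$, and we make no claim about practical system sizes.

## V. CONSEQUENCES FOR GRANT-FREE ACCESS

### A. Two Arrays

Call $(\log p_{j1},\dots,\log p_{jr})$ the *signature* of user $j$. We say that the powers are *spread in two dimensions* if, for a fixed $C_1$ and every $\eta>0$, each cube of side $\eta$ contains at most $C_1(L\eta^2+\lambda^2)$ signatures. By Chernoff's bound over dyadic cubes, this holds w.o.p. in both of the following cases.

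- There are two arrays, and the signatures are independent with uniformly bounded densities in the range (2). Independent truncated log-normal shadowing is an example.
- There are three non-collinear arrays and pure power-law path loss. Users are independent and uniform in a fixed bounded planar region at positive distance from the arrays. Trilateration makes the position a Lipschitz function of the signature.

**Corollary 1.** *Assume (1), (2), and powers spread in two dimensions. If $K\ge\lambda^{44}L$ and $M\ge\lambda^{11}L$, then w.o.p. Algorithm 1 outputs exactly the packets of all QAM users, each up to a power of $i$.*

*Proof.* Let $b=B_\ell(\lambda^{10})$. By (3), $u_a^2\le2\delta_{j\ell}^2/N$ for every $a$. So $b$ signatures lie in a cube with $\eta^2=8\lambda^{10}b/N$. Hence $b\le C_1(8b/\lambda+\lambda^2)$, which gives $b\le2C_1\lambda^2\le\sqrt L$. Theorem 1 applies to every user. ∎

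### B. One Array

**Corollary 2.** *Assume (1), (2) and $r=1$, with arbitrary powers. Fix $\zeta>0$, and suppose that*
$$K\le L^{-\zeta}K_*,\qquad K_*=\max\{L^{4/3},L^4/M^2\}.$$
*For all but $O(L/\sqrt\lambda)$ users $\ell$, the following holds in the test of Section IV-B. Every square-integrable covariance-adapted statistic of degree at most $L^{\zeta/2}$ satisfies $(\mathbb E_1f-\mathbb E_0f)^2\le C\lambda^6L^{-\zeta}\operatorname{Var}_0f$.*

*Proof.* Put $b_0=L^2/(N\lambda^3)$, and cut $[0,\alpha\lambda]$ into intervals of length $\eta=\sqrt{c_0b_0/N}$. The intervals with fewer than $b_0$ signatures hold at most $b_0(\alpha\lambda/\eta+1)=O(L/\sqrt\lambda)$ users. Every other user has $B_\ell(c_0)\ge b_0$. Moreover,
$$b_0^2/K=\lambda^{-6}\max\{L^4/K^3,\ L^4/(M^2K)\}\ge\lambda^{-6}L^\zeta .$$
Now apply Theorem 2. ∎

For $M=L\,\mathrm{polylog}\,L$ we have $K_*=L^{2-o(1)}$. With near-linearly many antennas, one site thus faces a nearly quadratic low-degree barrier under every allowed power profile. Two sites with independent shadowing need only near-linear packets.

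## VI. CONCLUSION

We have proved a global, noise-tolerant guarantee for blind QAM recovery under Rayleigh fading with an arbitrary power profile in a polynomial range. A crowding number determines the packet length, and the same number gives a lower bound for covariance-adapted low-degree tests. With two arrays and spread powers, the packet length is near-linear.

Two questions remain. The first is whether the lower bound persists when the interferers are themselves QAM users. The second is whether the grid of pencils can be replaced by a practical procedure, such as one eigendecomposition of $Y_1^HY_1+iY_2^HY_2$.

## APPENDIX A: TECHNICAL FACTS AND PROOF OF LEMMA 1

We use three standard facts [17]. In (F1) and (F2), the entries are independent, centered and uniformly subgaussian, with unit variance and independent real and imaginary parts.

**(F1)** A $d_1\times d_2$ matrix $E$ satisfies $\|E^HE-d_1I\|\le C(\sqrt{d_1d_2}+d_2)$ with probability at least $1-2e^{-d_2}$.

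**(F2)** (Hanson–Wright.) For a vector $\xi$ and a fixed matrix $B$, w.o.p. $|\xi^HB\xi-\operatorname{tr}B|\le\lambda^2\|B\|_F$. This includes bilinear forms in two independent vectors.

**(F3)** (Matrix Bernstein.) Consider $n$ i.i.d. self-adjoint matrices of polynomial dimension, with norm at most $\kappa$ and second moment of norm at most $v$. W.o.p. their average is within $C(\lambda\sqrt{v/n}+\lambda^2\kappa/n)$ of its mean.

*Proof of Lemma 1.* Write $X^{(1)}/\sqrt{Mn}=M^{-1/2}HT^H+E$, where $\sqrt nT^H$ holds the symbols of block 1. By (F1), $\|T^HT-I\|\le C\sqrt{L/n}$ and $\|E\|\le C/\sqrt N$.

Since $M\ge2L$, the least singular value of the Gaussian matrix $G_1/\sqrt M$ is w.o.p. at least $1-2^{-1/2}-o(1)>1/4$. The signal term therefore has $L$ singular values above $1/5$. By Weyl's inequality, exactly $L$ are kept. The bound on $F$ follows from its definition.

Multiplying by $\Sigma^{-1}U^H$ gives $AT^H=V^H+O(N^{-1/2})$. Hence $AT^HTA^H=I+O(N^{-1/2})$, and
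$$\|AA^H-I\|\le C\sqrt{L/n}+C/\sqrt N\le\varepsilon .$$
As $A$ is square, $A^HA$ has the same spectrum. ∎

## APPENDIX B: PROOF OF LEMMA 2

If $L\le W$, Lemma 1 suffices. So let $L>W$, and put $b=B_\ell(\lambda^{10})$.

By (7), $W\ge\lambda^{13}b/2$, and so $b<L$. Some user then has $\delta_{j\ell}^2>\lambda^{10}L$, whereas (2) gives $\delta_{j\ell}^2\le CM\lambda^2$. Together with $K\ge\lambda^{44}L$, this yields
$$L\le C\lambda^{-8}m .\tag{9}$$
Put $\vartheta=\sqrt{m/M}$ and $\eta_0=\lambda^5\sqrt{b/M}$. Then $\eta_0\le\vartheta\le1$. If $r=1$, then also $\vartheta^2\ge1/7$.

**1) Linearization.** Let $d_{ja}=\sqrt{p_{ja}/p_{\ell a}}$ and $g_{ja}=G_ae_j/\sqrt M$. Let $\sqrt m\,t_j^H$ be the row of symbols of user $j$ in $X'$. The noiseless part of $Y_a/\sqrt{p_{\ell a}}$ is $Y_a^0=\sum_jd_{ja}g_{ja}t_j^H$.

We use blocks $a=0,\dots,r$. Set $(n_0,\omega_0)=(m,\vartheta)$, and $(n_a,\omega_a)=(M,1)$ for $a\ge1$. Thus
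$$\omega_a^2/n_a=1/M\quad\text{for every }a .$$

Let $\Theta_j$ be the Hermitian block matrix whose $(a,0)$ and $(0,a)$ blocks are $d_{ja}I_{2^r}$ for $a\ge1$, with all other blocks zero. Define
$$V_j=\operatorname{diag}(I\otimes t_j,\ I\otimes g_{j1},\dots,I\otimes g_{jr}),\qquad\mathcal H=\sum_jV_j\Theta_jV_j^H .$$
The $(a,0)$ block of $\mathcal H$ is $I\otimes Y_a^0$. A small block-diagonal matrix $Z$ acts on the large space as $\operatorname{diag}(Z_a\otimes I_{n_a})$.

**2) A base point adapted to user $\ell$.** Choose anticommuting Hermitian $2^r\times2^r$ matrices $J_1,\dots,J_r$ with $J_a^2=I$. Define a block-diagonal matrix $\Omega^0$ by
$$\Omega^0_0=\vartheta J_1,\qquad\Omega^0_1=\Big(\vartheta J_1-\sum_{a\ge2}J_a\Big)^{-1},\qquad\Omega^0_a=J_a\quad(a\ge2).$$
All singular values of $\Omega_a^0$ are of order $\omega_a$. The Schur complement of $\Theta_j-\Omega^0$ on block $0$ is
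$$\vartheta(d_{j1}^2-1)J_1+\sum_{a\ge2}(d_{ja}^2-d_{j1}^2)J_a .\tag{10}$$
It vanishes for $j=\ell$. In general its square is $s_j^2I$, where $s_j$ is the Euclidean norm of the coefficients in (10). Block inversion gives
$$\|(\Theta_j-\Omega^0)^{-1}\|\le C+C\Big(1+\sum_ad_{ja}^2\Big)\Big/s_j .$$

If all $|u_a|\le1$ in (3), then the $d_{ja}$ are bounded and $s_j\ge c\delta_{j\ell}/\sqrt M$. Otherwise, $s_j\ge c\vartheta\max_a|d_{ja}^2-1|\ge c'\vartheta(1+\sum_ad_{ja}^2)$. In both cases, the inverse has norm at most $C(\vartheta^{-1}+\sqrt M/\delta_{j\ell})$.

For $\eta\in[\eta_0,\vartheta]$, put
$$\Omega=\Omega^0+i\eta I,\qquad R_j=(\Theta_j-\Omega)^{-1},\qquad\rho_j=\vartheta^{-1}+\|R_j\| .$$
Since $\Theta_j-\Omega^0$ is Hermitian, $\|R_j\|$ obeys the preceding bound and is also at most $1/\eta$. Use the latter for the $b$ nearest users. By (4), the $k$th nearest user has $\delta_{j\ell}^2>\lambda^{10}k$ when $k>b$. With (9), we obtain
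$$\sum_j\rho_j^2\le C\Big(\frac L{\vartheta^2}+\frac b{\eta_0^2}+\sum_{k=1}^L\frac M{\lambda^{10}k}\Big)\le C\lambda^{-8}M .\tag{11}$$

**3) Correction for the other users.** The other users shift the spectrum, possibly by much more than $\eta_0$. We compensate with the deterministic parameter
$$Z_a=\Omega_a-\frac1{n_a}\sum_j\big(\Omega_a+\Omega_a(R_j)_{aa}\Omega_a\big).\tag{12}$$
The $j$th summand has norm at most $C\omega_a^2\rho_j\le C\vartheta\omega_a^2\rho_j^2$. Because $\operatorname{Im}R_j=\eta R_jR_j^H$, its imaginary part has norm at most $C\eta\omega_a^2\rho_j^2$. Hence (11) gives
$$Z=\Omega+O(\lambda^{-8}\vartheta),\qquad\operatorname{Im}Z=\eta I+O(\lambda^{-8}\eta).\tag{13}$$
In particular, $\|Z_a^{-1}\|\le C/\omega_a$, and $\mathcal G=(\mathcal H-Z)^{-1}$ has norm at most $2/\eta$.

Let $[\mathcal G]$ be the small block-diagonal matrix whose block $a$ is $1/n_a$ times the partial trace of $\mathcal G_{aa}$ over $\mathbb C^{n_a}$. With $\Lambda=\operatorname{diag}(\omega_aI)$, define
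$$\chi(\eta)=\|\Lambda([\mathcal G]+\Omega^{-1})\Lambda\| .$$

**4) Bootstrap.** We show that w.o.p. $\chi(\eta_0)\le\varepsilon\eta_0$.

The matrix $\mathcal G+Z^{-1}$ has rank $O(L)$ and norm $O(1/\eta)$. At $\eta=\vartheta$, (9) and (13) therefore give
$$\chi(\vartheta)\le CL/(M\vartheta)+C\lambda^{-8}\vartheta\le\varepsilon\vartheta .$$

Now suppose that $\chi(\eta)\le\varepsilon\eta$ at some $\eta$. We have $\operatorname{Im}\mathcal G=\mathcal G(\operatorname{Im}Z)\mathcal G^H$ and $\|\operatorname{Im}\Omega_a^{-1}\|\le C\eta/\omega_a^2$. Consequently
$$\|\mathcal G\|_F^2\le\frac2\eta\sum_an_a\operatorname{tr}\operatorname{Im}[\mathcal G]_a\le CM .\tag{14}$$

Let $\mathcal G^{(j)}$ be the resolvent with user $j$ removed from $\mathcal H$. It is independent of $V_j$, and it differs from $\mathcal G$ by a matrix of bounded rank and norm $O(1/\eta)$. Since $\eta\ge\lambda^5/\sqrt M$, we get $\|\mathcal G^{(j)}\|_F\le C\sqrt M$ and
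$$\|\Lambda([\mathcal G^{(j)}]-[\mathcal G])\Lambda\|\le C/(M\eta)\le\varepsilon\eta .$$

The matrix $Q_j=V_j^H\mathcal G^{(j)}V_j$ has conditional mean $[\mathcal G^{(j)}]$. Applying (F2) to its entries gives, w.o.p. and without using the hypothesis on $\chi$,
$$\|\Lambda(Q_j-[\mathcal G^{(j)}])\Lambda\|\le C\lambda^2\|\mathcal G^{(j)}\|_F/M .\tag{15}$$
Under the hypothesis, the right side is at most $C\lambda^2/\sqrt M\le C\varepsilon\eta$.

It follows that $Q_j=-\Omega^{-1}(\Omega-\Delta_j)\Omega^{-1}$ with $\|\Delta_j\|\le C\varepsilon\eta$. Since $\|\Omega^{-1}\|\le1/\eta$,
$$\Omega^{(j)}:=-Q_j^{-1}=\Omega+\Delta_j+\Delta_j(\Omega-\Delta_j)^{-1}\Delta_j=\Omega+O(\varepsilon\eta).$$
The resolvent identity now gives
$$\tilde R_j:=V_j^H\mathcal GV_j=(\Theta_j-\Omega^{(j)})^{-1}=R_j+O(\varepsilon\eta\|R_j\|^2).\tag{16}$$

Taking partial traces in $(\mathcal H-Z)\mathcal G=I$ yields $Z_a[\mathcal G]_a=-I+n_a^{-1}\sum_j(\Theta_j\tilde R_j)_{aa}$. Substitute $\Theta_j\tilde R_j=I+\Omega^{(j)}\tilde R_j$ and use (12):
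$$Z_a([\mathcal G]_a+\Omega_a^{-1})=\frac1{n_a}\sum_j\big(\Omega^{(j)}\tilde R_j-\Omega R_j\big)_{aa}.$$
By (16), the $j$th summand has norm at most $C\varepsilon\eta(\|R_j\|+\omega_a\|R_j\|^2)\le C\varepsilon\eta\,\omega_a\rho_j^2$. Hence (11) improves the hypothesis to
$$\chi(\eta)\le C\lambda^{-8}\varepsilon\eta .$$

On $[\eta_0,\vartheta]$, the function $\chi$ is deterministically Lipschitz with constant $L^{O(1)}$. Require (15) for all $j$ on a sufficiently fine polynomial grid of values of $\eta$. Descending along that grid proves the claim. In particular, (14) and (16) hold at $\eta=\eta_0$, which we now fix.

**5) Noise and rounding.** Split the noise in $Y_a/\sqrt{p_{\ell a}}$ as $E_a'+E_a''$. The columns of $E_a'$ lie in the range of $G_a$, and those of $E_a''$ are orthogonal to it. By (F1), $\|E_a'\|\le C/\sqrt M$, and $E_a''^HE_a''=\nu_aI+O(1/\sqrt M)$ for a number $0\le\nu_a\le1/m$. Therefore
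$$Y_a^HY_a/p_{\ell a}=(Y_a^0+E_a')^H(Y_a^0+E_a')+\nu_aI+O(1/\sqrt M).$$

Choose the grid point nearest to
$$\Psi_a=Z_a^{-1}/p_{\ell a}\quad(a\ge1),\qquad\Psi_0=Z_0+\sum_{a\ge1}\nu_aZ_a^{-1}.$$
Since $\|Y_a\|^2\le CL^\alpha$, rounding changes (5) by $O(L^{-\alpha})$. By the Schur complement formula, $\mathcal L(\Psi)^{-1}$ is the $(0,0)$ block of
$$\tilde{\mathcal G}=(\mathcal H-Z+\Delta)^{-1},\qquad\|\Delta\|\le C/\sqrt M\le C\lambda^{-5}\eta .$$
Here $\Delta$ holds $I\otimes E_a'$ and its adjoint in blocks $(a,0)$ and $(0,a)$, and the remaining errors in block $(0,0)$.

Put $\mathcal A=\eta\operatorname{Im}\tilde{\mathcal G}=\eta\,\tilde{\mathcal G}\operatorname{Im}(Z-\Delta)\,\tilde{\mathcal G}^H$. We have $\tilde{\mathcal G}=\mathcal G(I+O(\lambda^{-5}))$, so (13) and (14) give
$$0\preceq\mathcal A\preceq(1+\varepsilon)I,\qquad\operatorname{tr}\mathcal A\le C\eta^2M=C\lambda^{10}b\le C\varepsilon W .\tag{17}$$

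**6) Locating the user.** Since (10) vanishes for $j=\ell$, the kernel of $\Theta_\ell-\Omega^0$ contains the unit vector $y$ proportional to
$$\big(e_1,(\Omega^0_1)^{-1}e_1,\dots,(\Omega_r^0)^{-1}e_1\big).$$
Let $\psi=V_\ell y$. Then $\|\psi\|^2=1+O(\varepsilon)$ by (F2). Its block $0$ is $\psi_0=c_*e_1\otimes t_\ell$, with $c_*\ge c$.

Since $R_\ell y=(i/\eta)y$, (16) gives $\psi^H\mathcal A\psi\ge1-C\varepsilon$. Combining this with (17) and $(\sqrt x-1)^2\le|1-x|$, we obtain $\|\mathcal A^{1/2}\psi-\psi\|\le C\sqrt\varepsilon$.

Let $\mathcal P$ project onto the orthogonal complement of $\mathcal V$ within block $0$. The space $\mathcal V$ is spanned by the $W$ leading eigenvectors of $\mathcal A_{00}$, so $\|\mathcal P\mathcal A\mathcal P\|\le\operatorname{tr}\mathcal A/W\le C\varepsilon$. Thus
$$\|\mathcal P\psi\|\le\|\mathcal P\mathcal A^{1/2}\|\,\|\psi\|+C\sqrt\varepsilon\le C'\sqrt\varepsilon .$$
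Hence $t_\ell$ is within $C\sqrt\varepsilon$ of $\pi\mathcal V$.

Finally, let $T=[t_1\cdots t_L]$. By Lemma 1 and (F1), $FX'/\sqrt m=AT^H+O(m^{-1/2})$. This matrix has bounded norm and maps $t_\ell$ to $Ae_\ell+O(\sqrt{L/m})$. By (9), $Ae_\ell$ is within $C\sqrt\varepsilon$ of $\mathcal U(\Psi)$. Since $\|Ae_\ell\|^2\ge1-\varepsilon$, the lemma follows. ∎

## APPENDIX C: PROOF OF LEMMA 3

Let $R=\mathbb Ez_kz_k^H$, $\Delta_k=z_kz_k^H-R$ and $\bar\Delta=\hat R-R$. The vector $z_k$ is a linear image, of norm at most $2$, of independent symbols and noise. Its pseudo-covariance vanishes, and its fourth cumulants come only from the QAM users. The moment–cumulant formula and (6) give
$$\mathcal T(\Gamma)=R\Gamma R-\mathbb E\langle\Delta_k,\Gamma\rangle\Delta_k,$$
$$\hat{\mathcal T}(\Gamma)=\hat R\Gamma\hat R-\frac1n\sum_k\langle\Delta_k,\Gamma\rangle\Delta_k+\langle\bar\Delta,\Gamma\rangle\bar\Delta .$$
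Since $\mathcal T\succeq0$, the covariance operator of $\Delta_k$ has bounded norm.

Normalize $\|\Gamma\|_F=1$. By (F2), w.o.p. $\|z_k\|^2\le C\lambda^2W$ and, for fixed $\Gamma$, $|\langle\Delta_k,\Gamma\rangle|\le C\lambda^2$. Truncating to these events changes the means below by less than any inverse power of $L$. We apply (F3) to three truncated summands, using $W/\sqrt n\le C\lambda^{-9}$.

| Summand | $\kappa$ | $v$ | Deviation |
|---|---|---|---|
| $z_kz_k^H$ | $C\lambda^2W$ | $C\lambda^2W$ | $C\lambda^{-7}W^{-1/2}$ |
| the operator $\langle\Delta_k,\cdot\rangle\Delta_k$ | $C\lambda^4W^2$ | $C\lambda^4W^2$ | $C\lambda^{-6}$ |
| the matrix $\langle\Delta_k,\Gamma\rangle\Delta_k$ | $C\lambda^4W$ | $C\lambda^6W$ | $C\lambda^{-5}W^{-1/2}$ |

The first two summands are positive semidefinite with bounded means, which gives $v\le C\kappa$. The third row uses $\Delta_k^2\preceq2\|z_k\|^2z_kz_k^H+2R^2$.

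The first row gives $\|\bar\Delta\|_F\le C\lambda^{-7}$ and $\|\hat R\Gamma\hat R-R\Gamma R\|_F\le C\lambda^{-7}W^{-1/2}$. The second row then proves the uniform bound, and the third proves the bound for fixed $\Gamma$. ∎

## APPENDIX D: PROOF OF LEMMA 4

Put $\Phi_j=h_jh_j^H$. By Lemma 1,
$$\sum_j\Phi_j\preceq(1+\varepsilon)I .\tag{18}$$

*Accepted demixers.* The entries of $w^HH$ are $q_j=v^Hh_j$, and $\sum_j|q_j|^2\le1+\varepsilon$. Acceptance and Lemma 3 give $\sum_{j\in\mathcal Q}|q_j|^4\ge1-C\lambda^{-2}$. Some $j\in\mathcal Q$ therefore has $|q_j|^2\ge1-C\lambda^{-2}$, and $w$ extracts that user.

*The projector.* By Lemma 3 and (18), $\operatorname{rank}\Pi\le\operatorname{tr}\mathcal T/\varepsilon\le2W/\varepsilon$. So w.o.p. every draw has $\|\Gamma\|_F\le C\lambda^{3/2}\sqrt W$. The draws are independent of block 3, and Lemma 3 gives, for all of them,
$$\|\hat{\mathcal T}_3(\Gamma)-\mathcal T(\Gamma)\|\le\varepsilon .\tag{19}$$

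Now let $\ell\in\mathcal Q$ have $\|h_\ell\|^2\ge1-C\varepsilon$. By (18),
$$\sum_{j\ne\ell}|h_j^Hh_\ell|^2\le(1+\varepsilon)\|h_\ell\|^2-\|h_\ell\|^4\le C\varepsilon .\tag{20}$$
For $E=\Phi_\ell-\Pi\Phi_\ell$,
$$\gamma\|E\|_F^4=\gamma\langle\Phi_\ell,E\rangle^2\le\langle E,\mathcal TE\rangle\le3\varepsilon\|E\|_F^2 .$$
Hence $\bar\Phi=\Pi\Phi_\ell/\|\Pi\Phi_\ell\|_F$ satisfies $\|\bar\Phi-\Phi_\ell\|_F\le C\sqrt\varepsilon$.

*A successful draw.* Write $\Gamma=\xi\bar\Phi+\Gamma'$, where $\Gamma'\perp\bar\Phi$ and the standard normal $\xi$ is independent of $\Gamma'$. Then $\langle\Gamma',\Phi_\ell\rangle=0$, and every $\langle\Gamma',\Phi_j\rangle$ has variance at most $(1+\varepsilon)^2$. By Gaussian tail estimates, with probability at least $L^{-1.9}$,
$$1.9\sqrt\lambda\le\xi\le2\sqrt\lambda,\qquad\max_j|\langle\Gamma',\Phi_j\rangle|\le1.5\sqrt\lambda .$$
So w.o.p. one of the $L^2$ draws has this property. For that draw, (19) and (20) give
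$$\frac{\hat{\mathcal T}_3(\Gamma)}{\gamma\sqrt\lambda}=\mu_\ell\Phi_\ell+\sum_{j\in\mathcal Q\setminus\{\ell\}}\mu_j\Phi_j+O(\varepsilon),\qquad1.8\le\mu_\ell\le2.1,\quad|\mu_j|\le1.6 .$$

By (18) and (20), the sum has norm at most $1.7$ and maps $h_\ell$ to a vector of norm $O(\sqrt\varepsilon)$. The Davis–Kahan theorem [17] gives $|v^Hh_\ell|^2\ge1-C\varepsilon$. The statistic in step 3 is then at least $\gamma-C\varepsilon$. This demixer is accepted and extracts $\ell$. ∎

## APPENDIX E: PROOF OF LEMMA 5

Identify $\mathbb C^K$ with $\mathbb R^{2K}$. Under $\mathsf H_1$, $\theta=y/\sqrt{2K}$ for a uniform sign vector $y$. Let $h$ be a real homogeneous harmonic polynomial of degree $\nu\le K$, and let $g$ be a standard Gaussian vector.

Because $h$ is harmonic, its Hermite expansion contains only terms of total degree $\nu$. Put $\beta_k=(\mathbb E\,\mathrm{He}_k(y_1))^2/k!$. Then $\beta_0=1$, $\beta_1=\beta_2=\beta_3=0$ and $\beta_k\le C^k$. By the Cauchy–Schwarz inequality,
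$$(\mathbb Eh(y))^2\le\mathbb Eh(g)^2\cdot[x^\nu]\Big(\sum_k\beta_kx^k\Big)^{2K},$$
where $[x^\nu]$ extracts a coefficient. That coefficient is at most $x^{-\nu}e^{CKx^4}$ for $0<x\le c$. Taking $x=c(\nu/K)^{1/4}$ bounds it by $(CK/\nu)^{\nu/4}$, and it vanishes for $\nu=1,2,3$.

Homogeneity gives $\mathbb Eh(y)=(2K)^{\nu/2}\mathbb E_1h(\theta)$ and $\mathbb Eh(g)^2\le(4K)^\nu\mathbb E_0h(\theta)^2$. The claims about $\varphi_\nu$ follow by duality.

For the last claim, it suffices to show that $\mathbb E[f\mid\theta]$ is a polynomial of degree at most $D$ on the sphere. Let $X^0$ be the data when $\theta=e_1^T$. For unitary $V$, the matrix $X^0V$ has the law of the data when $\theta$ is the first row of $V$.

Its Gram matrix $X^0V(X^0V)^H$ does not depend on $V$, so $V\mapsto f(X^0V)$ is a polynomial of degree at most $D$. These polynomials form a finite-dimensional space and $\mathbb E_0f^2<\infty$. Hence $\mathbb Ef(X^0V)$ exists for every $V$ and is also such a polynomial.

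This expectation depends only on the first row $\theta$. Average it over left multiplication of the remaining rows $V'$ by $U(K-1)$. By the first fundamental theorem of invariant theory, the result is a polynomial in $\theta$, $\bar\theta$ and $V'^HV'=I-\theta^H\theta$. Its total degree in $\theta,\bar\theta$ is at most $D$. ∎

## APPENDIX F: PROOF OF LEMMA 6

We use the following form of the Bakry–Émery criterion [18, Sec. 4.4 and App. F]. With the Frobenius metric, $SU(b)$ has Ricci curvature $b/2$. If a smooth potential $\mathcal E$ has Hessian of norm at most $b/4$, then every $1$-Lipschitz function is subgaussian about its mean, with variance proxy $C/b$, under the density proportional to $e^{-\mathcal E}$.

Choose a set $\mathcal I\ni\ell$ of $b$ users with $\delta_{j\ell}^2\le c_0b$. Let $\tilde P_a=\operatorname{diag}(p_{ja}/p_{\ell a})_{j\in\mathcal I}$. Put $\tilde P_0=\tilde P_1$ if $K\le M$, and $\tilde P_0=I$ otherwise. Restricting $S$ and $G_a$ to these users, define
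$$\tilde S=\tilde P_0^{1/2}S_{\mathcal I},\qquad\tilde G_a=G_{a,\mathcal I}(\tilde P_a\tilde P_0^{-1})^{1/2}.$$
These users contribute $\sqrt{p_{\ell a}}\,\tilde G_a\tilde S$ to array $a$. Row $\ell$ of $\tilde S$ is $R\theta$.

Under $\mathsf H_0$, the density of $(\tilde G,\tilde S)$ relative to the standard Gaussian measure is proportional to $\exp(-\sum_{a=0}^r\operatorname{tr}\Delta_a\Lambda_a)$, where
$$\Lambda_0=\tilde S\tilde S^H,\quad\Delta_0=\tilde P_0^{-1}-I,\qquad\Lambda_a=\tilde G_a^H\tilde G_a,\quad\Delta_a=\tilde P_0\tilde P_a^{-1}-I\quad(a\ge1).$$
Put $N_0=K$, and $N_a=M$ for $a\ge1$. In both cases, (3) gives $\|\Delta_a\|\le C\sqrt{c_0b/N_a}$. By (F1), except with probability $Ce^{-b}$,
$$\|\Lambda_a-N_aI\|\le C\sqrt{N_ab}\qquad(a=0,\dots,r).\tag{21}$$

The group $SU(b)$ acts by $(\tilde G_a,\tilde S)\mapsto(\tilde G_aU^H,U\tilde S)$. This action preserves both $X$ and the standard Gaussian measure. Let $\mathcal F$ be generated by the orbit, the noise, and the channels and packets outside $\mathcal I$. A conditionally independent copy is obtained by applying a random $U$ with density proportional to $e^{-\mathcal E(U)}$, where
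$$\mathcal E(U)=\sum_a\operatorname{tr}\big(\Delta_aU(\Lambda_a-N_aI)U^H\big).$$
Subtracting $N_aI$ changes the potential only by a constant. Right multiplication of $\tilde S$ by a unitary matrix preserves its law and $\mathcal E$. Hence the law of $(\theta,\theta')$ is unitarily invariant.

Along a geodesic $e^{tE}U$ with $\|E\|_F=1$, the second derivative of $\mathcal E$ is a sum of traces of double commutators. On the event (21), its modulus is at most
$$4\sum_a\|\Delta_a\|\,\|\Lambda_a-N_aI\|\le C\sqrt{c_0}\,b\le b/4$$
for small $c_0$.

Condition on $(\tilde G,\tilde S)$ satisfying (21). The function $U\mapsto e_\ell^TU\tilde S\theta^H$ is $C\sqrt K$-Lipschitz. Its mean is zero, because $\mathcal E$ is invariant under $U\mapsto e^{2\pi i/b}U$ and the hypotheses force $b\ge2$. It is therefore subgaussian with variance proxy $CK/b$.

This function equals $R'\theta'\theta^H$, where $R'$ has the same unconditional law as $R$. Since $R'^2\ge K/2$ except with probability $e^{-cK}$,
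$$\mathbb P(|\theta'\theta^H|>t)\le Ce^{-cbt^2}\qquad(0\le t\le1).$$
Integrating this tail proves the moment bound. ∎
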